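# A Dimension-Free Yurinskii Coupling for Martingales

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be a sum of $n$ martingale differences in $\mathbb R^d$, each of Euclidean norm at most $b$. When the total quadratic variation is known at time zero, we couple $S$ with a conditionally Gaussian vector $T$ so that every one-dimensional projection of $S-T$ is sub-exponential at scale $b\log^2 n$. The bound involves neither the dimension nor the spectrum of the covariance, and it needs no mixing or third moment condition. For increments with bounded coordinates and $d\le n$, it gives a normalized $\ell_\infty$-error of $\sqrt{d/n}$ up to logarithms, which is optimal. A second theorem keeps the error dimension-free and polylogarithmic when the quadratic variation is random. It assumes that forecasts of the remaining quadratic variation are revised by bounded amounts, and that its conditional variance is dominated by its conditional mean. We deduce the optimal strong approximation rate, up to logarithms, for bounded VC-type martingale empirical processes under adaptive sampling with bounded influence and with densities bounded above and below. We also treat series regression with sub-exponential martingale errors, a stable design, and nearly $n$ basis functions.

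## 1 Introduction

The coupling of Yurinskii (1978) places a sum of random vectors and a Gaussian vector on one probability space and bounds their distance. In the $\ell_\infty$-norm it approximates many statistics at once, which makes it a standard step in uniform inference. Its martingale form, due to Li and Liao (2020) and Cattaneo, Masini and Underwood (2025), covers time series and adaptively collected data, where Hungarian constructions are unavailable.

This generality has been costly. For increments in the Euclidean unit ball, the martingale coupling has $\ell_\infty$-error of order $n^{1/3}$, whereas Hungarian constructions have logarithmic error. The gap produces side conditions such as $k^3/n\to0$ for series estimators with $k$ terms.

We show that the polynomial loss can be removed. For martingale differences of Euclidean norm at most $b$, our results are as follows.

1. If the total quadratic variation is known at time zero, a single coupling has sub-exponential error of order $b\log^2n$ in *every direction* (Theorem 2.1). The conditional laws of the increments are otherwise arbitrary.
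2. The error stays polylogarithmic for *random quadratic variation* satisfying the self-bounding condition (2.2), which permits long memory (Theorem 2.2).
3. The constants are universal. The covariance may be singular or random, the latter giving a Gaussian mixture.

Closest to our work are Cattaneo et al. (2025) and Fang, Koike and Su (2026). The second paper proves Wasserstein bounds for martingales in all $\ell_r$-norms. Its bounds carry a factor of order $d$, and it asks whether that factor can be improved. The table compares worst-case bounds on $\|S-T\|_\infty$ for non-random total quadratic variation, omitting logarithms.

| | $\lVert X_j\rVert_2\le1$ | $\lVert X_j\rVert_\infty\le1$ |
|---|---|---|
| Cattaneo et al. (2025) | $n^{1/3}$ | $(nd)^{1/3}$ |
| The same, with zero conditional third moments | $n^{1/4}$ | $n^{1/4}d^{3/8}$ |
| Fang et al. (2026), uniformly elliptic case | $d$ | $d$ |
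| Theorem 2.1 | $1$ | $\sqrt d$ |
| Lower bound for $d\le n$ (Proposition 2.1) | $1$ | $\sqrt d$ |

For independent vectors, Eldan, Mikulincer and Zhai (2020) obtained nearly optimal Euclidean bounds, and Ruan (2026) studies coordinate-wise Wasserstein bounds. Cattaneo, Masini and Underwood (2026) sharpen Yurinskii's bound by matching higher moments, generally with a non-Gaussian target. For dependent data, Li and Wu (2026) give optimal path approximations of stationary sequences in fixed dimension. Su and Sun (2026) prove martingale central limit theorems over rectangles, which compare probabilities but do not couple the vectors. The form of our bound, with a Euclidean hypothesis and a conclusion in every direction, is modeled on vector balancing (Banaszczyk, 1998).

Like Eldan et al. (2020), we use the stochastic localization of Eldan (2013). They localize all summands simultaneously with independent Brownian motions, which relies on independence. We instead observe each increment in Brownian noise, and use the innovation process of that filter as the noise for the *preceding* increment. This realizes on one probability space the replacement of the future by a Gaussian vector, familiar from Lindeberg's method for martingales (Bolthausen, 1982). The replacement errors then form martingale transforms and add in squares.

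Section 2 states the main results. Sections 3 and 4 treat empirical processes and regression, and Section 5 concludes. All proofs are in the appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. For a random vector, $\|Y\|_{L^p}=(\mathbb E\|Y\|^p)^{1/p}$. The positive semi-definite order is $\preceq$. The letter $C$ denotes a universal constant that may change between lines. The symbols $\lesssim$ and $\lesssim_{\mathbb P}$ denote bounds up to a constant and bounds in probability. Throughout,
$$L=\lceil\log_2(2n)\rceil .$$
Couplings are constructed on an enlargement of the probability space.

## 2 Main results

Let $X_1,\dots,X_n$ be square-integrable martingale differences in $\mathbb R^d$ for a filtration $\mathcal H_0,\dots,\mathcal H_n$. Put
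$$\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal H_j],\qquad S=\sum_{j=1}^nX_j,\qquad V_j=\mathbb E_{j-1}[X_jX_j^{\mathsf T}].$$

**Theorem 2.1 (Dimension-free strong approximation for martingales).** *Suppose that almost surely $\|X_j\|\le b$ for all $j$ and $\sum_jV_j\preceq\Sigma$, where $\Sigma$ is $\mathcal H_0$-measurable. Then there are random vectors*
$$T\mid\mathcal H_0\sim\mathcal N(0,\Sigma),\qquad T'\mid\mathcal H_n\sim\mathcal N\Big(0,\Sigma-\sum_jV_j\Big)$$
*such that, for every unit vector $u$ and every $p\ge2$,*
$$\big\|u^{\mathsf T}(S+T'-T)\big\|_{L^p}\le C\,b\,p\,L^2.\tag{2.1}$$
*In particular, $T'=0$ when $\sum_jV_j=\Sigma$.*

Suppose that $\sum_jV_j=\Sigma$. Taking $p$ of order $\log 2N$ gives, for any unit vectors $u_1,\dots,u_N$,
$$\mathbb E\max_{i\le N}|u_i^{\mathsf T}(S-T)|\le C\,b\,L^2\log 2N .$$
The same $T$ serves for all such families and all confidence levels. The individual matrices $V_j$ may have rank one and may be chosen adversarially from the past.

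Our second theorem allows $\sum_jV_j$ to be random. Define the forecast of the remaining quadratic variation, and its revision at time $j$, by
$$R_j=\operatorname{Var}[S\mid\mathcal H_j]=\mathbb E_j\sum_{k>j}V_k,\qquad U_j=R_j-\mathbb E_{j-1}R_j .$$

**Theorem 2.2 (Random quadratic variation).** *Suppose that almost surely, for $1\le j\le n$ and $0\le i<n$,*
$$\|X_j\|\le b,\qquad\|U_j\|\le b^2,\qquad \mathbb E_i\sum_{k>i}U_k^2\preceq b^2R_i+b^4I.\tag{2.2}$$
*Then there is $T\mid\mathcal H_0\sim\mathcal N(0,R_0)$ such that, for every unit vector $u$ and every $p\ge2\vee L$,*
$$\big\|u^{\mathsf T}(S-T)\big\|_{L^p}\le C\,b\,p^{3/2}L^3.$$

The left side of the last condition in (2.2) equals $\mathbb E_i[(\sum_{k>i}V_k-R_i)^2]$. The condition therefore asks that the remaining quadratic variation have variance at most of the order of its mean, as a Poisson variable does. It allows $\sum_jV_j$ to fluctuate on the scale $b^2\sqrt n$, and it imposes no decay of dependence.

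The theorem also applies beyond martingale sums. For any square-integrable $\mathcal H_n$-measurable vector $Y$, take $X_j=\mathbb E_jY-\mathbb E_{j-1}Y$. Then (2.2) is a condition on the conditional means and variances of $Y$ alone.

### 2.1 A formulation with unbounded increments

Truncation and stopping give a bound in the usual Yurinskii form.

**Corollary 2.1 (Square-integrable martingales).** *Let $\Sigma\succeq0$ be $\mathcal H_0$-measurable and put $\Omega=\sum_jV_j-\Sigma$. For any $b,\rho>0$ there is $T\mid\mathcal H_0\sim\mathcal N(0,\Sigma)$ such that, for all $x\ge\log2d$,*
$$\mathbb P\Big(\|S-T\|_\infty>C\big(bxL^2+\rho\sqrt x\big)\Big)\le e^{-x}+\mathbb P(\|\Omega\|>\rho^2)+\frac2{b^2}\sum_j\mathbb E\big[\|X_j\|^2\,\mathbb I\{\|X_j\|>b\}\big].$$

The contribution of $\Omega$ has the same order as in Cattaneo et al. (2025), while a Lindeberg term replaces their third moment term. The gain is for light tails. With only three moments, their bound can be the smaller one.

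### 2.2 Lower bounds

Both $b$ and $\rho$ enter at the correct order.

**Proposition 2.1 (Lower bounds).**

*(i) Let $d\le n$ be a power of two. There are i.i.d. centered $X_j\in\{-1,1\}^d$ with identity covariance such that every coupling with $T\sim\mathcal N(0,nI)$ has $\mathbb P(\|S-T\|_\infty\ge\sqrt d/30)\ge1/2$.*

*(ii) Let $\rho\le\sqrt n$ be a positive integer. There is a scalar martingale with $|X_j|\le1$ and $|\sum_jV_j-n|\le\rho^2$ such that every coupling with $T\sim\mathcal N(0,n)$ has $\mathbb P(|S-T|\ge\rho/20)\ge1/2$.*

Consider martingales with bounded coordinates and non-random total quadratic variation. Theorem 2.1 gives $\|S-T\|_\infty=o_{\mathbb P}(\sqrt n)$ once $d\log^6n/n\to0$, and part (i) shows that this can fail for $d\asymp n$. Part (ii) shows that Theorem 2.2 needs a hypothesis on the $U_j$. Bolthausen (1982) and Mourrat (2013) study the corresponding obstruction in Kolmogorov distance.

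### 2.3 Stylized examples

We verify (2.2) in two settings. Neither restricts the covariance spectrum.

**Lemma 2.1 (Finite-range dependence).** *Let $\xi_1,\dots,\xi_n$ be centered and $m$-dependent, with $m\ge1$ and $\|\xi_i\|\le b$. Reveal the variables in consecutive blocks of length $m$. Then the Doob martingale of $\sum_i\xi_i$ satisfies (2.2) with $6mb$ in place of $b$.*

The second setting is adaptive sampling. Let $Z_1,\dots,Z_n$ take values in a standard Borel space, and let $\mathcal H_j=\sigma(Z_1,\dots,Z_j)$. Suppose that $Z_k$ has conditional density $q_k(\cdot\mid Z_1,\dots,Z_{k-1})$ with respect to a probability measure $Q$, where
$$c\le q_k\le\frac1c,\qquad\sup_z|q_k(z\mid\mathbf z)-q_k(z\mid\mathbf z')|\le\sum_{j<k}\pi_{jk}\,\mathbb I\{z_j\ne z_j'\}.\tag{2.3}$$
Here $\Pi=(\pi_{jk})$ is non-negative and strictly upper triangular. Define the *total influence* $\kappa$ as the largest row sum of $(I-\Pi)^{-1}$.

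If the rows of $\Pi$ sum to at most $\theta<1$, then $\kappa\le1/(1-\theta)$. If $\pi_{jk}=\lambda/n$, then $\kappa\le e^\lambda$. The latter case describes a sampling rule that responds smoothly to cumulative statistics, so that influence does not decay with the lag.

**Lemma 2.2 (Adaptive sampling).** *Assume (2.3), and let $\Phi$ be a measurable $\mathbb R^d$-valued function with $\|\Phi\|\le b$ everywhere. Then $X_j=\Phi(Z_j)-\mathbb E_{j-1}\Phi(Z_j)$ satisfies (2.2) with $2\kappa b/c^2$ in place of $b$.*

## 3 Strong approximation for martingale empirical processes

Since the coupling controls all directions at once, we may represent a function class by any feature map with small Euclidean norm. The number of features has no cost. We apply this to
$$S(f)=\sum_{j=1}^n\big(f(Z_j)-\mathbb E_{j-1}f(Z_j)\big),\qquad f\in\mathcal F .$$

**Proposition 3.1 (VC-type classes under adaptive sampling).** *Assume (2.3), with $c$ fixed and $\kappa$ bounded. Let $\mathcal F$ be a countable class of measurable functions bounded by one. Suppose that, for constants $a_0\ge1$ and $\nu\ge2$, its covering numbers satisfy*
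$$N(\varepsilon,\mathcal F,L^2(Q'))\le(a_0/\varepsilon)^\nu$$
*for all probability measures $Q'$ and all $0<\varepsilon\le1$. The class and the law of the data may depend on $n$. Then there is a centered Gaussian process $T$ with the same covariance as $S$ such that*
$$\sup_{f\in\mathcal F}|S(f)-T(f)|\lesssim_{\mathbb P}n^{1/2-1/\nu}(\log n)^6 .$$

For i.i.d. data, and up to logarithms, Cattaneo et al. (2025, Section 3.2) obtain $n^{1/2-1/(6+2\nu)}$. Cattaneo et al. (2026) obtain $n^{1/2-1/(4+2\nu)}$ for targets that also match third moments.

The exponent $1/2-1/\nu$ cannot be improved, even for i.i.d. data. In Proposition 2.1(i), take $n/2<d\le n$ and let $\mathcal F$ consist of the $d$ coordinate functions multiplied by $d^{-1/\nu}$. The entropy condition holds with $a_0=2$, and every coupling has error at least $d^{1/2-1/\nu}/30$ with probability at least $1/2$.

## 4 Application to nonparametric regression

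Let $Y_i=\mu(W_i)+\varepsilon_i$, where $W_i$ is $\mathcal H_{i-1}$-measurable and the $\varepsilon_i$ are martingale differences. For a vector $\psi(w)$ of $k\le n$ basis functions, set $\hat H=\sum_i\psi(W_i)\psi(W_i)^{\mathsf T}$ and
$$\hat\mu(w)=\psi(w)^{\mathsf T}\hat H^{-1}\sum_i\psi(W_i)Y_i,\qquad \mathrm{Bias}(w)=\psi(w)^{\mathsf T}\hat H^{-1}\sum_i\psi(W_i)\mu(W_i)-\mu(w).$$
Take $X_i=\psi(W_i)\varepsilon_i$. Our only condition on the dependence is stability of the design, in the spirit of Lai and Wei (1982).

**Proposition 4.1 (Series estimators).** *Assume the following.*

*(i) $\sup_w\sum_l|\psi_l(w)|\lesssim1$, and $\max_i\mathbb Ee^{|\varepsilon_i|/c_0}\lesssim1$ for a constant $c_0>0$.*

*(ii) There are non-random matrices $H$ and $\Sigma\succeq0$ with $\|H^{-1}\|_\infty\lesssim k/n$ and $\max_l\Sigma_{ll}\lesssim n/k$.*

*(iii) For some positive $\delta_n\to0$, with probability tending to one,*
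$$\|\hat H-H\|_\infty+\Big\|\sum_iV_i-\Sigma\Big\|\le\delta_n\,n/k.$$

*Then there is $T\sim\mathcal N(0,\Sigma)$ such that*
$$\sqrt{\frac nk}\,\sup_w\big|\hat\mu(w)-\mu(w)-\mathrm{Bias}(w)-\psi(w)^{\mathsf T}H^{-1}T\big|\lesssim_{\mathbb P}\sqrt{\frac kn}\,(\log n)^4+\sqrt{\delta_n\log n}.$$

Consider the partitioning setting of Cattaneo et al. (2025, Section 4.1), with $H=\mathbb E\hat H$ and $\Sigma=\operatorname{Var}[S]$. Assume in addition sub-exponential errors, a bounded conditional variance function, and geometrically $\alpha$-mixing regressors.

Each matrix in (iii) then has boundedly many non-zero entries per row. Each entry is a centered sum of bounded variables that vanish outside an event of probability $O(1/k)$, so its absolute autocovariances sum to $O(k^{-1}\log 2k)$. The Bernstein inequality of Merlevède, Peligrad and Rio (2009, Theorem 2) and a union bound give (iii) with
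$$\delta_n\asymp\sqrt{k/n}\,\log n+(k/n)\log^3n.$$
The standardized error thus vanishes when $k\log^8n/n\to0$. Under their weaker tail and mixing assumptions, Cattaneo et al. (2025) require $k^3/n\to0$ up to logarithms. The errors themselves need not be mixing.

## 5 Conclusion

A martingale with increments bounded in Euclidean norm lies within a polylogarithmic number of increments of a Gaussian vector, in every direction and in any dimension. This holds if its total quadratic variation is known at time zero, and more generally under (2.2). The resulting polynomial rates for bounded coordinates and for VC-type classes are optimal. We do not claim that the powers of the logarithms are optimal.

## A Proofs of main results

### A.1 Preliminary lemmas

We use three known inequalities, each valid for $p\ge2$. Martingale differences $\eta_j$ in a Hilbert space satisfy (Pinelis, 1994, Theorem 4.1)
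$$\Big\|\sum_j\eta_j\Big\|_{L^p}\le C\sqrt p\,\Big\|\Big(\sum_j\mathbb E_{j-1}\|\eta_j\|^2\Big)^{1/2}\Big\|_{L^p}+Cp\,\Big\|\max_j\|\eta_j\|\Big\|_{L^p}.\tag{A.1}$$
By Davis (1976) and Minkowski's inequality, Brownian integrals satisfy
$$\Big\|\int h^{\mathsf T}dB\Big\|_{L^p}\le C\sqrt p\,\Big(\int\|h(s)\|_{L^p}^2\,ds\Big)^{1/2}.\tag{A.2}$$
If $y_j\ge0$ is predictable and $\mathbb E_i\sum_{j>i}y_j\le K$ for all $i$, the energy inequality (Dellacherie and Meyer, 1982, Chapter VI) gives
$$\Big\|\sum_jy_j\Big\|_{L^p}\le pK.\tag{A.3}$$

For $R\succeq0$ and $s\ge0$, define
$$D(R)=(I+sR)^{-1},\qquad\Gamma(R)=R(I+sR)^{-1},$$
suppressing the argument $s$. Then $\partial_sD=-\Gamma D$ and $0\preceq\Gamma\preceq I/s$. The integral of $\Gamma^2$ over $[s,\infty)$ equals the value of $\Gamma$ at $s$. Applying the resolvent identity twice gives, with $D=D(R)$,
$$\Gamma(R')-\Gamma(R)=D(R'-R)D-sD\,(R'-R)\,D(R')\,(R'-R)\,D,\tag{A.4}$$
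where the first term on the right is the product of $D$, $R'-R$ and $D$. The subtracted term is positive semi-definite.

The first lemma collects standard facts from filtering (Fujisaki, Kallianpur and Kunita, 1972).

**Lemma A.1 (Filtering one increment).** *Let $\|X\|\le1$, and let $P$ be the conditional law of $X$ given a $\sigma$-algebra $\mathcal A$. Let $B$ be a standard Brownian motion independent of $\mathcal A\vee\sigma(X)$. Let $D(s)$ be continuous, symmetric and $\mathcal A$-measurable, with $\|D(s)\|\le1$. Put*
$$O(s)=\int_0^sD(r)X\,dr+B(s),\qquad\mathcal G(s)=\mathcal A\vee\sigma(O(r):r\le s).$$
*Let $a(s)$ and $\hat V(s)$ be the mean and variance of $X$ given $\mathcal G(s)$.*

*Then $B'=O-\int Da\,dr$ is a $\mathcal G$-Brownian motion, hence independent of $\mathcal A$, and $da=\hat VD\,dB'$. The law of $X$ given $\mathcal G(s)$ is $\ell(s,x)P(dx)$. For $\|x\|\le1$ and $r\ge2$,*
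$$\mathbb E[\ell(s,x)^r\mid\mathcal A]\le e^{2r^2s},\qquad\text{and}\qquad\mathbb E[|\ell(s,x)-1|^r\mid\mathcal A]\le(Crs)^{r/2}\ \text{ if }rs\le1 .$$

*Proof.* The process $B'=B+\int D(X-a)\,dr$ is a continuous $\mathcal G$-martingale with bracket $sI$, so Lévy's theorem applies. By the Girsanov and Bayes formulas, $\ell(s,x)$ is proportional to
$$\exp\Big(\int_0^sx^{\mathsf T}D\,dO-\frac12\int_0^s\|Dx\|^2dr\Big).$$
Itô's formula gives $d\ell=\ell\,(x-a)^{\mathsf T}D\,dB'$, and integrating against $xP(dx)$ gives the equation for $a$. Thus $\ell$ is the stochastic exponential of a martingale with bracket at most $4s$, which yields the first bound. The second follows from the first and (A.2), applied conditionally on $\mathcal A$. ∎

The next lemma combines the method of Tropp (2011) with the device of Hsu, Kakade and Zhang (2012) for removing the dimension.

**Lemma A.2 (A matrix inequality).** *Let $Y_j$ be adapted symmetric matrices with $\|Y_j\|\le1/2$, and put $m=\sum_j\mathbb E\|Y_j\|_{\mathrm F}^2$. There is a random variable $\lambda\ge0$ such that*
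$$\sum_j(Y_j-\mathbb E_{j-1}Y_j-Y_j^2)\preceq\lambda I,\qquad\|\lambda\|_{L^p}\le C\big(p+\log(2+m)\big)\quad(p\ge2).$$

*Proof.* Let $Z_j$ denote the partial sums on the left. Since $e^{y-y^2}\le1+y$ for $|y|\le1/2$, and the logarithm is operator monotone,
$$\log\mathbb E_{j-1}e^{Y_j-Y_j^2}\preceq\mathbb E_{j-1}Y_j.$$
Lieb's concavity theorem gives $\mathbb E\operatorname{Tr}e^{M+Y}\le\operatorname{Tr}e^{M+\log\mathbb Ee^Y}$ for fixed symmetric $M$. Hence $\operatorname{Tr}e^{Z_j}$ is a supermartingale, and
$$\mathbb E\operatorname{Tr}(e^{Z_n}-I-Z_n)\le-\mathbb E\operatorname{Tr}Z_n=m .$$
Take $\lambda=\lambda_{\max}(Z_n)\vee0$. As $e^z-1-z\ge0$, Markov's inequality gives $\mathbb P(\lambda>x)\le m/(e^x-1-x)$. Integrating this tail proves the claim. ∎

We also need an elementary substitute for the noncommutative John–Nirenberg theorem of Junge and Musat (2007). For $0\le l<L$, let $\mathcal D_l$ be the partition of $\{1,\dots,n\}$ into consecutive intervals of length $2^l$, the last possibly shorter. The partition $\mathcal D_{L-1}$ has one element.

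**Lemma A.3 (From conditional means to norms).** *Let $0\preceq Y_j\preceq I$ be adapted, with $\operatorname{Tr}Y_j\le4n^2$. Suppose that $\mathbb E_i\sum_{j>i}Y_j\preceq KI$ for all $i$, where $K\ge1$. Then $\|\sum_jY_j\|_{L^p}\le CKpL^2$ for $p\ge2\vee L$.*

*Proof.* For an interval $J$, put $Y_J=\mathbb E_{\min J-1}\sum_{j\in J}Y_j\preceq KI$. Let $M_l=\sum_{J\in\mathcal D_l}Y_J$ and $M_{-1}=\sum_jY_j$.

For $J\in\mathcal D_l$ with $l\ge1$, let $Z_J$ be the sum of $Y_{J'}$ over the at most two intervals $J'\in\mathcal D_{l-1}$ inside $J$. For $l=0$, let $Z_{\{j\}}=Y_j$. Then $Z_J$ is $\mathcal H_{\max J}$-measurable, $0\preceq Z_J\preceq2KI$, and $\mathbb E_{\min J-1}Z_J=Y_J$.

Set $\theta=1/(2L)$ and apply Lemma A.2 to the sequence $\theta Z_J/(2K)$, $J\in\mathcal D_l$. Here $m\le4n^3$, so
$$(1-\theta)M_{l-1}\preceq M_l+4KL\lambda_lI,\qquad\|\lambda_l\|_{L^p}\le Cp .$$
Iterate over the $L$ levels, using $(1-\theta)^{-L}\le2$ and $M_{L-1}\preceq KI$. ∎

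The last lemma inserts non-commuting weights into (2.2).

**Lemma A.4 (Weighted forecast revisions).** *Assume (2.2) with $b=1$. Let $0<s\le1$ and $D_j=D(R_{j-1})$. Then, for every $i$,*
$$\mathbb E_i\sum_{j>i}D_jU_j^2D_j\preceq\frac{72L^2}{s}\,I .$$

*Proof.* Put $K_j=\mathbb E_j\sum_{k>j}U_k^2$. For $z\ge0$, put $R_j^z=R_j+zK_j$ and $D_j^z=D(R^z_{j-1})$. Then
$$\mathbb E_{j-1}R_j^z-R^z_{j-1}=-V_j-z\,\mathbb E_{j-1}U_j^2,$$
so (A.4) gives
$$z\,\mathbb E_{j-1}[D_j^zU_j^2D_j^z]\preceq\Gamma(R_{j-1}^z)-\mathbb E_{j-1}\Gamma(R_j^z).\tag{A.5}$$
Fix a unit vector $v$ and an event $G\in\mathcal H_i$ of positive probability. Regard $f(z)=(U_jD_j^zv)_{j>i}$ as an element of the Hilbert space with squared norm $\mathbb E[\sum_{j>i}\|\cdot\|^2\mid G]$. Summing (A.5) gives $\|f(z)\|\le(sz)^{-1/2}$ for $z>0$. We extrapolate this bound to $z=0$.

By (2.2), the matrix $M_j=sD_j^{1/2}K_{j-1}D_j^{1/2}$ satisfies $0\preceq M_j\preceq I$. Since
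$$D_j^z=D_j^{1/2}(I+zM_j)^{-1}D_j^{1/2},$$
every Taylor coefficient of $f$ at zero has norm at most $\sqrt n$. The Taylor polynomial $f_L$ of degree $L$ is therefore within $\sqrt n\,2^{-L}\le1$ of $f$ on $[0,1/2]$.

Consequently $g(y)=yf_L(y^2)$ has degree at most $2L+1$ and norm at most $2s^{-1/2}$ for $|y|\le2^{-1/2}$. Bernstein's inequality states that a real polynomial $h$ of degree $N$ has $|h'(0)|\le(N/a)\max_{[-a,a]}|h|$. Applying it to the one-dimensional projections of $g$ yields
$$\|f(0)\|=\|g'(0)\|\le6\sqrt2\,L\,s^{-1/2}.$$
Since $G$ and $v$ are arbitrary, the lemma follows. ∎

### A.2 Main results

**Proof of Theorems 2.1 and 2.2.** By scaling, take $b=1$. We treat the two theorems together.

- In *Case I* (Theorem 2.1), set $R_j=\Sigma-\sum_{k\le j}V_k$ and $U_j=0$.
- In *Case II* (Theorem 2.2), use $R_j$ and $U_j$ as defined there, so that $R_n=0$.

In both cases $R_j\succeq0$ is adapted and $R_j-R_{j-1}=U_j-V_j$. Write $D_j=D(R_{j-1})$ and $\Gamma_j=\Gamma(R_j)$, both functions of $s$.

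**Part 1: constructing the coupling.** Let $B_n$ be a standard Brownian motion in $\mathbb R^d$, independent of $\mathcal H_n$. We proceed backwards in $j$. Given a Brownian motion $B_j$ independent of $\mathcal H_j$, apply Lemma A.1 with
$$(X,\mathcal A,B,D)=(X_j,\mathcal H_{j-1},B_j,D_j).$$
Denote the resulting objects by $P_j,O_j,\mathcal G_j,a_j,\hat V_j,\ell_j$, and call the innovation process $B_{j-1}$. It is a Brownian motion independent of $\mathcal H_{j-1}$, so the recursion continues. Define
$$T=\int_0^\infty\Gamma_0\,dB_0,\qquad T'=\int_0^\infty\Gamma_n\,dB_n .$$
Then $T\mid\mathcal H_0\sim\mathcal N(0,R_0)$ and $T'\mid\mathcal H_n\sim\mathcal N(0,R_n)$. The construction depends on neither $u$ nor $p$.

Put $\Delta_j=D_j(X_j-a_j)$ and $W_j=D_j\hat V_jD_j$. Then $\|\Delta_j\|\le2$, $\|W_j\|\le1$, $\Delta_j(0)=X_j$, and
$$dB_{j-1}=dB_j+\Delta_j\,ds.\tag{A.6}$$

Let $\mathcal G_{n+1}(s)=\mathcal H_n\vee\sigma(B_n(r):r\le s)$. The path of $O_j$ up to time $s$ is determined by $\mathcal H_j$ and the path of $B_j$ up to time $s$. Both are measurable with respect to $\mathcal G_{j+1}(s)$. Therefore
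$$\mathcal G_1(s)\subseteq\dots\subseteq\mathcal G_{n+1}(s).$$
This gives the key property of the construction. *For each fixed $s$, the vectors $\Delta_j(s)$ are martingale differences in $j$.* Indeed, $\Delta_j(s)$ is $\mathcal G_{j+1}(s)$-measurable, and given $\mathcal G_j(s)$ it has mean zero and variance $W_j(s)$.

**Part 2: an exact formula for the error.** All the processes above are semimartingales in the filtration $\mathcal G_{n+1}(\cdot)$. The integrands are continuous, so each stochastic integral is a limit in probability of Riemann sums. It is therefore unchanged on passing from $\mathcal G_j(\cdot)$ to $\mathcal G_{n+1}(\cdot)$.

Define the symmetric matrices
$$N_j=W_j+\Gamma_j-\Gamma_{j-1},\qquad F_k=\sum_{j\le k}N_j .$$
Lemma A.1 and (A.6) give
$$\begin{aligned}d\Delta_j&=-\Gamma_{j-1}\Delta_j\,ds-W_j\,dB_{j-1}\\&=\Gamma_j\,dB_j-\Gamma_{j-1}\,dB_{j-1}-N_j\,dB_j-W_j\Delta_j\,ds .\end{aligned}$$
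Sum over $j$, substitute $dB_j=dB_n+\sum_{k>j}\Delta_k\,ds$ in the third term, and integrate. For every $\sigma>0$,
$$\begin{aligned}S+T'-T={}&\sum_j\Delta_j(\sigma)+\int_\sigma^\infty\Gamma_n\,dB_n-\int_\sigma^\infty\Gamma_0\,dB_0\\&+\int_0^\sigma F_n\,dB_n+\int_0^\sigma\sum_k(F_{k-1}+W_k)\Delta_k\,ds .\end{aligned}\tag{A.7}$$
Note that $F_{k-1}(s)$ and $W_k(s)$ are $\mathcal G_k(s)$-measurable.

By (A.4) and $V_j^2\preceq V_j$,
$$\Gamma_j-\Gamma_{j-1}=D_j(U_j-V_j)D_j-\Lambda_j,\qquad0\preceq\Lambda_j\preceq2sD_j(U_j^2+V_j)D_j.\tag{A.8}$$
Hence
$$N_j=D_j(\hat V_j-V_j)D_j+D_jU_jD_j-\Lambda_j.\tag{A.9}$$

Now fix $u$ and $p$, and set
$$(\sigma,\gamma)=\Big(\frac1{64pL},\ \sqrt p\Big)\ \text{ in Case I},\qquad(\sigma,\gamma)=\Big(\frac1{64p^2L^4},\ pL\Big)\ \text{ in Case II}.$$
For $0<s\le\sigma$, let $t=t(s)=\min\{1/s,\,n/\sigma\}$. Then
$$t\ge1/\sigma\ge2p,\qquad st\le1,\qquad\int_0^\sigma t\,ds=1+\log n\le L .$$
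In Parts 3 and 4, the time $s\in(0,\sigma]$ is fixed.

**Part 3: bounding the total variance of the filters.** Put
$$A=\Big\|\sum_jD_jV_jD_j\Big\|,\qquad\Xi=\Big\|\sum_jD_jU_j^2D_j\Big\|,$$
$$\omega_j=\int\ell_j\,\mathbb I\{\ell_j>2\}\,dP_j,\qquad\bar A=2A+\sum_j\omega_j.$$
Since $\hat V_j+a_ja_j^{\mathsf T}=\int xx^{\mathsf T}\ell_j\,dP_j\preceq2V_j+\omega_jI$, we have
$$\sum_jW_j+\sum_jD_ja_ja_j^{\mathsf T}D_j\preceq\bar AI.\tag{A.10}$$
We claim that
$$\|\bar A\|_{L^{4p}}\le Ct.\tag{A.11}$$

First, $\ell\,\mathbb I\{\ell>2\}\le2(\ell/2)^{2L}$. Jensen's inequality and Lemma A.1 therefore give
$$\|\omega_j\|_{L^{4p}}\le2\cdot4^{-L}e^{32L^2ps}\le2\cdot4^{-L}e^{L/2}\le1/n .$$
Next, $A\le n$ always, so it suffices to consider $t=1/s$. Summing (A.8) gives
$$\sum_jD_jV_jD_j\preceq tI+\sum_jD_jU_jD_j .$$
This proves (A.11) in Case I.

In Case II, Lemma A.4 and the trivial bound $nI$ show that
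$$\mathbb E_i\sum_{j>i}D_jU_j^2D_j\preceq72L^2t\,I\quad\text{for all }i.\tag{A.12}$$
Also $\operatorname{Tr}R_j\le n$, so $\|U_j\|_{\mathrm F}\le2n$. Lemma A.3 now yields
$$\|\Xi\|_{L^{4p}}\le CpL^4t.\tag{A.13}$$
Apply Lemma A.2 to $Y_j=(p/t)D_jU_jD_j$. It gives
$$\sum_jD_jU_jD_j\preceq\Big(\frac tp\lambda+\frac pt\,\Xi\Big)I,\qquad\|\lambda\|_{L^{4p}}\le Cp .$$
The coefficient of $I$ has $L^{4p}$-norm at most $Ct+Cp^2L^4\le Ct$. This proves (A.11) in Case II.

**Part 4: bounding the error matrices.** For a non-random partition $\mathcal D$ of $\{1,\dots,n\}$ and a sequence of vectors $y=(y_j)$, define the seminorm
$$|y|_{\mathcal D}=\Big(\sum_{J\in\mathcal D}\Big\|\sum_{j\in J}y_j\Big\|^2\Big)^{1/2}.$$
We claim that, for every such partition,
$$\big\|\,|(N_ju)_j|_{\mathcal D}\big\|_{L^{2p}}\le C\gamma\sqrt t.\tag{A.14}$$
We treat the three terms of (A.9) in turn.

*First term.* Put
$$g_j(x)=(x^{\mathsf T}D_ju)(\ell_j(s,x)-1),\qquad\Theta=\sum_j\int g_j^2\,dP_j.$$
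Since $P_j$ is centered, $a_j^{\mathsf T}D_ju=\int g_j\,dP_j$. Thus
$$D_j(\hat V_j-V_j)D_ju=\int D_jx\,g_j(x)\,P_j(dx)-D_ja_j\int g_j\,dP_j .$$
Sum over $j\in J$ and take the inner product with an arbitrary unit vector. The Cauchy–Schwarz inequality and (A.10) bound the result by
$$\big(\sqrt A+\sqrt{\bar A}\big)\Big(\sum_{j\in J}\int g_j^2\,dP_j\Big)^{1/2}.$$
So the first term has seminorm at most $2\sqrt{\bar A\Theta}$.

The measures $(x^{\mathsf T}D_ju)^2P_j(dx)$ are $\mathcal H_{j-1}$-measurable, and their masses sum to at most $A$. Hölder's inequality gives $\Theta\le A^{1-1/(2p)}Z^{1/(2p)}$, where
$$Z=\sum_j\int(x^{\mathsf T}D_ju)^2\,|\ell_j(s,x)-1|^{4p}\,P_j(dx).$$
Conditioning the $j$th summand on $\mathcal H_{j-1}$ and using Lemma A.1 gives $\mathbb EZ\le(Cps)^{2p}\,\mathbb EA$. By (A.11),
$$\|\bar A\Theta\|_{L^p}\le\|\bar A\|_{L^{4p}}^{2-1/(2p)}(\mathbb EZ)^{1/(2p)}\le Cpst^2\le Cpt .$$
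The first term therefore contributes at most $C\sqrt{pt}$ to (A.14).

*Second term.* This vanishes in Case I. In Case II, the vector $(\sum_{j\in J}D_jU_jD_ju)_{J\in\mathcal D}$ is the terminal value of an $(\mathcal H_j)$-martingale in $(\mathbb R^d)^{\mathcal D}$. Its $j$th increment has norm at most $\|U_jD_ju\|\le1$. By (A.12) and (A.3),
$$\Big\|\sum_j\mathbb E_{j-1}\|U_jD_ju\|^2\Big\|_{L^p}\le CpL^2t .$$
Hence (A.1) bounds the contribution by $CpL\sqrt t$.

*Third term.* Let $\Lambda_J=\sum_{j\in J}\Lambda_j$ and $\Lambda=\sum_j\Lambda_j$. These matrices are positive semi-definite, so
$$\sum_J\|\Lambda_Ju\|^2\le\|\Lambda\|\sum_Ju^{\mathsf T}\Lambda_Ju\le\|\Lambda\|^2.$$
By (A.8), $\|\Lambda\|\le2s(A+\Xi)$. In Case I this is at most $2$. In Case II, (A.11) and (A.13) bound its $L^{2p}$-norm by $CpL^4$. This is at most $CpL\sqrt t$, because $\sqrt t\ge pL^2\ge L^3$. The claim (A.14) follows.

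**Part 5: conclusion.** We bound each term of (A.7), in the direction $u$, in $L^p$.

The two integrals over $[\sigma,\infty)$ are conditionally centered Gaussian with variance at most $1/\sigma$. The sum $\sum_ju^{\mathsf T}\Delta_j(\sigma)$ is a martingale with increments at most $2$ and total conditional variance at most $\bar A$. By (A.1) and (A.11), the first line of (A.7) contributes at most $C\sqrt{p/\sigma}$.

By (A.2) and (A.14), with the one-element partition,
$$\Big\|\int_0^\sigma u^{\mathsf T}F_n\,dB_n\Big\|_{L^p}\le C\gamma\sqrt{pL}.$$

For the last term, fix $s$. Since $W_k^3\preceq W_k$, inequality (A.1) gives
$$\Big\|\sum_ku^{\mathsf T}W_k\Delta_k\Big\|_{L^p}\le C\sqrt{pt}\le Ct.$$
It remains to bound the martingale $\sum_kv_k^{\mathsf T}\Delta_k$, where $v_k=F_{k-1}u$. We use the dyadic decomposition from the Rademacher–Menshov theorem.

Put $y_j=N_ju$ and $y_J=\sum_{j\in J}y_j$. The set $\{1,\dots,k-1\}$ is a disjoint union of intervals, with at most one from each $\mathcal D_l$. Hence $v_k=\sum_{l<L}v_{k,l}$, where each $v_{k,l}$ is either zero or $y_J$ for some $J\in\mathcal D_l$. By (A.10),
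$$\sum_kv_{k,l}^{\mathsf T}W_kv_{k,l}\le\sum_{J\in\mathcal D_l}y_J^{\mathsf T}\Big(\sum_kW_k\Big)y_J\le\bar A\,|y|_{\mathcal D_l}^2 .$$
It follows that
$$\Big(\sum_kv_k^{\mathsf T}W_kv_k\Big)^{1/2}\le\sqrt{\bar A}\sum_{l<L}|y|_{\mathcal D_l},\qquad\max_k|v_k^{\mathsf T}\Delta_k|\le2\sum_{l<L}|y|_{\mathcal D_l}.$$
Now (A.1), (A.11) and (A.14) give
$$\Big\|\sum_kv_k^{\mathsf T}\Delta_k\Big\|_{L^p}\le C(\sqrt{pt}+p)\,L\gamma\sqrt t\le C\sqrt p\,\gamma Lt .$$
Integrating over $s$ and collecting terms,
$$\|u^{\mathsf T}(S+T'-T)\|_{L^p}\le C\sqrt{p/\sigma}+C\sqrt p\,\gamma L^2 .$$
The right side is at most $CpL^2$ in Case I and at most $Cp^{3/2}L^3$ in Case II. ∎

**Proof of Corollary 2.1.** Define
$$X_j'=X_j\mathbb I\{\|X_j\|\le b\}-\mathbb E_{j-1}\big[X_j\mathbb I\{\|X_j\|\le b\}\big],\qquad\lambda_j=\mathbb E_{j-1}\big[\|X_j\|^2\mathbb I\{\|X_j\|>b\}\big].$$
Then $\|X_j'\|\le2b$, and its conditional variance $V_j'$ satisfies $0\preceq V_j-V_j'\preceq2\lambda_jI$. Let
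$$\mathcal E=\Big\{\max_j\|X_j\|\le b,\ \sum_j\lambda_j\le b^2,\ \|\Omega\|\le\rho^2\Big\}\in\mathcal H_n.$$
By Markov's inequality, $\mathbb P(\mathcal E^c)$ is at most the sum of the last two terms in the corollary.

We stop the martingale as in Belloni and Oliveira (2018) and Cattaneo et al. (2025). Apply Theorem 2.1 to the differences $X_j'\,\mathbb I\{\sum_{k\le j}V_k'\preceq\Sigma+\rho^2I\}$ with the matrix $\Sigma+\rho^2I$. Call the resulting vectors $\tilde T$ and $T'$. On $\mathcal E$ all the indicators equal one, and
$$\Big\|S-\sum_jX_j'\Big\|\le\sum_j\frac{\lambda_j}b\le b,\qquad\operatorname{Var}[T'\mid\mathcal H_n]\preceq2(\rho^2+b^2)I.$$

Set $T=\Sigma^{1/2}(\Sigma+\rho^2I)^{-1/2}\tilde T$. Given $\mathcal H_0$, the difference $T-\tilde T$ is centered Gaussian with variance at most $\rho^2I$. Hence, for every unit vector $u$,
$$\|\mathbb I_{\mathcal E}\,u^{\mathsf T}(S-T)\|_{L^p}\le C(bpL^2+\rho\sqrt p).$$
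Take $p=3x$, and apply Markov's inequality and a union bound over the coordinates. ∎

**Proof of Proposition 2.1.** A normal variable with variance at least one has density modulo one bounded by $1+(2\pi)^{-1/2}<1.4$. It therefore lies within $1/20$ of an integer with probability at most $0.14$.

(i) Let $M$ be a $d\times d$ Hadamard matrix. Let $X_j$ be a uniformly chosen column of $M$ multiplied by an independent random sign. Then $S\in M\mathbb Z^d$ and $G=M^{-1}T\sim\mathcal N(0,(n/d)I)$. Since $M/\sqrt d$ is orthogonal,
$$\|S-T\|_\infty\ge d^{-1/2}\|S-T\|\ge\operatorname{dist}(G,\mathbb Z^d).$$
By Markov's inequality, with probability at least $0.72$, at least half the coordinates of $G$ are at distance at least $1/20$ from $\mathbb Z$. On that event the right side is at least $\sqrt d/30$.

(ii) Run a simple random walk for $n-\rho^2$ steps. Continue until it hits $\rho\mathbb Z$ or reaches time $n$, and then freeze it. The hitting time has mean at most $\rho^2/4$, so $\mathbb P(S\in\rho\mathbb Z)\ge3/4$. Now apply the opening observation to $T/\rho$. ∎

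**Proof of Lemma 2.1.** After summing within blocks, we may take $m=1$. Set $\xi_i=0$ and $X_i=0$ for $i>n$. The Doob differences are $X_j=(\mathbb E_j-\mathbb E_{j-1})(\xi_j+\xi_{j+1})$, so $\|X_j\|\le4b$.

We have $R_j=\sum_{k>j}\operatorname{Cov}[\xi_k,S\mid\mathcal H_j]$. By $1$-dependence, the terms with $k\ge j+3$ are non-random. The other two terms sum to
$$M_j=\mathbb E_j[(\xi_{j+1}+\xi_{j+2})(X_{j+1}+X_{j+2})^{\mathsf T}].$$
Thus $U_j=M_j-\mathbb E_{j-1}M_j$ and $\|U_j\|\le32b^2$. For every vector $v$,
$$\mathbb E_{j-1}\|U_jv\|^2\le\mathbb E_{j-1}\|M_jv\|^2\le4b^2\,\mathbb E_{j-1}\big[v^{\mathsf T}(V_{j+1}+V_{j+2})v\big].$$
Summing over $j>i$ gives $\mathbb E_i\sum_{j>i}U_j^2\preceq8b^2R_i$. ∎

**Proof of Lemma 2.2.** Write $\delta=\Phi(z)-\Phi(z')$, and let $G=\operatorname{Var}_Q[\Phi]$, so that $\|G\|\le b^2$. Then
$$V_k=\frac12\iint\delta\delta^{\mathsf T}q_k(z)q_k(z')\,Q(dz)\,Q(dz')\succeq c^2G .$$

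We use a Dobrushin-type coupling. Take two histories of length $j$ that differ only in their last entry, and extend them by a maximal coupling at each step. Let $e_k$ be the probability that they differ at time $k$, and let $q_k,q_k'$ be their conditional densities. For $k>j$, condition (2.3) gives
$$e_k\le\mathbb E\sup_z|q_k-q_k'|\le\sum_{i<k}e_i\pi_{ik}.$$
By induction, the right side is at most $[(I-\Pi)^{-1}]_{jk}$. Hence $\sum_{k>j}\mathbb E\sup_z|q_k-q_k'|\le\kappa$, and so
$$\Big|(\mathbb E_j-\mathbb E_{j-1})\sum_{k>j}q_k(z)q_k(z')\Big|\le\lambda:=\frac{2\kappa}c.$$
Thus $-\lambda G\preceq U_j\preceq\lambda G$. This implies $\|U_j\|\le\lambda b^2$ and $U_j^2\preceq\lambda^2b^2G$. Since $R_i\succeq c^2(n-i)G$ and $\|X_j\|\le2b$, condition (2.2) holds with $\lambda b/c$ in place of $b$. ∎

### A.3 Strong approximation for martingale empirical processes

**Proof of Proposition 3.1.** Implicit constants may depend on $a_0$, $\nu$, $c$ and the bound on $\kappa$.

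**Part 1: constructing a bounded feature map.** Let $K=\lceil\nu^{-1}\log_2n\rceil$, and fix a probability measure $Q'$. For $1\le k\le K$, choose a minimal $2^{-k}$-net $\mathcal F_k\subseteq\mathcal F$ in $L^2(Q')$, and put $\mathcal F_0=\{0\}$. For each $g\in\mathcal F_k$, form the difference between $g$ and a nearest element of $\mathcal F_{k-1}$. Let $\Phi_{Q'}$ be the vector of all these differences. Then
$$\int\|\Phi_{Q'}\|^2dQ'\le4a_0^\nu\sum_{k=1}^K2^{k(\nu-2)}=:\frac{\beta^2}2,\qquad\beta\lesssim\sqrt L\,n^{1/2-1/\nu}.$$
By telescoping, each $f\in\mathcal F$ is a sum of $K$ coordinates of $\Phi_{Q'}$ plus a remainder. The remainder is bounded by $2$ and has $L^2(Q')$-norm at most $n^{-1/\nu}$.

To make the feature map bounded, we iterate on the set where it is large. Let $E_0$ be the whole space, and put
$$Q_r=Q(\cdot\mid E_r),\qquad E_{r+1}=E_r\cap\{\|\Phi_{Q_r}\|>\beta\},$$
stopping if $Q(E_r)=0$. Markov's inequality gives $Q(E_r)\le2^{-r}$. Define
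$$\Phi=\big(\mathbb I_{E_r\setminus E_{r+1}}\Phi_{Q_r}\big)_{0\le r<L}.$$
Then $\|\Phi\|\le\beta$ everywhere. Each $f\in\mathcal F$ can be written as $f=u_f^{\mathsf T}\Phi+r_f$, with
$$\|u_f\|\le\sqrt{KL},\qquad|r_f|\le2,\qquad\int r_f^2\,dQ\le2n^{-2/\nu}+2^{-L}\le3n^{-2/\nu}.$$

**Part 2: coupling on a net.** By Lemma 2.2 and Theorem 2.2, couple the vector $S(\Phi)$ with a Gaussian vector $T(\Phi)$ of the same covariance. Using conditional Gaussian laws, extend $T$ to a centered Gaussian process, indexed also by all $f$ and $r_f$, with the covariance of $S$. Then $T(f)=u_f^{\mathsf T}T(\Phi)+T(r_f)$ almost surely.

Let $\mathcal F_*\subseteq\mathcal F$ be a $1/n$-net in $L^2(Q)$ of size at most $(a_0n)^\nu$. Theorem 2.2, with $p$ a large multiple of $L$, gives
$$\max_{f\in\mathcal F_*}\big|u_f^{\mathsf T}(S(\Phi)-T(\Phi))\big|\lesssim_{\mathbb P}\beta\cdot L\cdot L^{9/2}\lesssim n^{1/2-1/\nu}L^6 .$$
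For any bounded $g$, the total conditional variance of $S(g)$ is at most $(n/c)\int g^2dQ$. Freedman's inequality and the Gaussian tail bound therefore give
$$\max_{f\in\mathcal F_*}\big(|S(r_f)|+|T(r_f)|\big)\lesssim_{\mathbb P}n^{1/2-1/\nu}\sqrt L+L .$$

**Part 3: bounding the fluctuations.** Let $\bar f$ be an element of $\mathcal F_*$ nearest to $f$. Dudley's entropy bound gives $\mathbb E\sup_f|T(f)-T(\bar f)|\lesssim\sqrt{L/n}$. Also,
$$|S(f)-S(\bar f)|\le\frac1c+\sum_j|f-\bar f|(Z_j).$$

To bound the sum, we embed the data in an i.i.d. sequence, as in Haghtalab, Roughgarden and Shetty (2021). The law of $(Z_j)$ is obtained by drawing independent proposals $Z_i'\sim Q$ and accepting each with probability $c$ times the current conditional density. Each proposal is accepted with probability $c$ given the past. With probability tending to one, at most $N=\lceil2n/c\rceil$ proposals are used, and the sum is then at most $\sum_{i\le N}|f-\bar f|(Z_i')$.

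The functions $h=|f-\bar f|$ form a bounded VC-type class with $\int h^2dQ\le\tau^2$, where $\tau=1/n$. For such a class, Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) give
$$\mathbb E\sup_h\Big|\sum_{i\le N}\Big(h(Z_i')-\int h\,dQ\Big)\Big|\lesssim\tau\sqrt{N\log(2/\tau)}+\log(2/\tau)\lesssim L .$$
Since $N\int h\,dQ\lesssim1$, we obtain $\sup_f|S(f)-S(\bar f)|\lesssim_{\mathbb P}L$. Together with Part 2, this proves the proposition. ∎

### A.4 Application to nonparametric regression

**Proof of Proposition 4.1.** Apply Corollary 2.1 with $\rho^2=\delta_nn/k$, with $x=\log2n$, and with $b$ a large multiple of $\log n$. By (i) and (iii), all three terms in the probability bound tend to zero. Hence
$$\|S-T\|_\infty\lesssim_{\mathbb P}(\log n)^4+\sqrt{\delta_n(n/k)\log n}.$$
By (ii), $\|T\|_\infty\lesssim_{\mathbb P}\sqrt{(n/k)\log n}$. By (ii), (iii) and a Neumann series, with probability tending to one, $\hat H$ is invertible and
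$$\|\hat H^{-1}\|_\infty\lesssim k/n,\qquad\|\hat H^{-1}-H^{-1}\|_\infty\lesssim\delta_nk/n .$$
The quantity inside the supremum equals
$$\psi(w)^{\mathsf T}\hat H^{-1}(S-T)+\psi(w)^{\mathsf T}(\hat H^{-1}-H^{-1})T .$$
Hölder's inequality and (i) complete the proof. ∎
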